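# Near-Optimal Regret of Exact Thompson Sampling for Multi-rate Beam Tracking under Random-Walk Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the restless bandit model of beam tracking of Krunz, Aykin, Sarkar and Akgun. Each of $D$ beams has a distribution over $M$ rate levels, which performs a reflected random walk with steps of length at most $\sigma$. Their regret bound becomes trivial once the horizon $T$ reaches $\sigma^{-2}$. For a fixed table of $M\ge3$ rates and small $\sigma$, we show that the optimal long-run regret per slot is
$$\min\{\sigma D^{1/(2M-2)}+D\sigma^2,\ \sigma^{2/M}\}$$
for every $D\ge2$ and every prior, up to constants and a factor $\log^3(1/\sigma)$. Thompson sampling from the exact posterior attains this rate, provided that it is run on a subset of the beams when $D$ is very large. For $D\le1/\sigma$ the logarithmic factor disappears: the algorithm has regret $\Theta(\sigma D^{1/(2M-2)})$ per slot, within a constant factor of the best policy. We also prove finite-horizon bounds. Our upper bounds require the prior and $\sigma$ to be known. They concern the exact posterior, which the original proof implicitly uses. For the original discounted update with a constant forgetting factor, we show that the regret can be linear even when $\sigma=0$.

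**Index Terms**—Beam tracking, restless bandit, Thompson sampling, Bayesian regret, reflected random walk.

## I. INTRODUCTION

A millimeter-wave base station (BS) must keep choosing among narrow beams whose qualities drift. If it learns only from the feedback to its own data packets, each measurement of a poor beam costs throughput. We ask how much throughput must be lost in this way.

Krunz et al. [1] formalize the question in their MAMBA framework. The feedback on a beam is the highest modulation and coding scheme (MCS) that it supports, and the law of this feedback follows a random walk in the probability simplex. For their adaptive Thompson sampling (ATS) algorithm, Theorem 4 of [1] states the Bayesian regret bound
$$\mathrm{BR}(T)=O\big(M\sqrt{DT\log T}+M\min\{T,\sigma T\sqrt{8T\log T}\}\big).\tag{1}$$
This bound says nothing about long-run performance. The best long-run guarantee that we know for random-walk means with noisy feedback is $\tilde O(D\sigma)$ per slot [2], [3]. It was proved for scalar states and for algorithms based on confidence bounds.

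Our contributions are the following. Constants may depend on the rate table unless we call them absolute.

- For $M\ge3$ and $\sigma\le1/2$, exact Thompson sampling (TS) under the uniform prior satisfies
$$\mathrm{BR}(T)=O\Big(D\log T+\log^2T+T\big[\sigma D^{1/(2M-2)}+D\sigma^2\log^3(1/\sigma)\big]\Big).$$
The bracket also bounds its long-run regret per slot under every prior (Theorem 6). When $D\le1/\sigma$, this replaces the factor $D$ in [2], [3] by $D^{1/(2M-2)}$ and removes all logarithms.
- For $M\ge3$ and small $\sigma$, we prove a long-run lower bound for all policies. It is tight up to a constant when $D\le1/\sigma$, and up to $O(\log^3(1/\sigma))$ for every $D$ (Theorem 10).
- For every prior and every $M\ge2$, we give exact TS a finite-horizon bound with an absolute constant. It implies (1) for $T\ge D$ (Theorem 6(a)).
- We show that (1) fails for ATS itself when the forgetting factor is a constant (Proposition 1). This is why our theorems are stated for the exact posterior.

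## II. RELATED WORK

Slivkins and Upfal [2] introduced bandits whose means follow reflected random walks on an interval. With noisy rewards they obtained regret $\tilde O(D\sigma)$ per slot. Their lower bound, of order $D\sigma^2$, comes from the easier problem in which a play reveals the state. Slivkins [3] recovered the upper bound by contextual zooming and also treated drift without distributional assumptions. Chen et al. [4] studied autoregressive rewards. The idea that the frequency of near ties controls the regret comes from these works. In a simplex, the geometry near the best vertex also matters, and it produces exponents that depend on $M$.

Russo and Van Roy [5] transferred confidence-bound analyses to TS, and [1] follows their method. Min and Russo [6] bounded the regret of exact TS in changing environments through the entropy rate of the optimal action. Discounted and sliding-window versions of TS are analyzed in [7], [8].

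For static arms, Lai [9] identified the Bayesian rate $\log^2T$. Atsidakou et al. [10] proved finite-time bounds of this order for an upper confidence bound algorithm, and noted that the extension to TS is nontrivial. Sellke and Valiant [11] compare TS with the best policy in terms of the number of mistakes. Our Lemma 3 refines the posterior-matching argument of [5] so that the gap between the arms is retained. Restricting play to a subset of the arms is a standard device for many-armed problems [12].

## III. SYSTEM MODEL

### A. Beams and Feedback

There are $D\ge2$ beams and $M=d+1\ge2$ rates, normalized so that $0=v_0<v_1<\dots<v_d=1$. In slot $t$, beam $i$ has a hidden state $\theta_{i,t}$ in the probability simplex $\mathcal S\subset\mathbb R^M$. The BS selects a beam $a_t$ using the history $H_t$ of earlier slots and its own randomness. It then observes index $m$ with probability $\theta^{(m)}_{a_t,t}$.

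Put $u_m=1-v_m$. The observed loss is $Y_t=u_m$, and the mean loss of a state is
$$\ell(\theta)=1-\theta\cdot\mathbf v=\sum_{m<d}u_m\theta^{(m)}.$$
The function $\ell$ is $\sqrt M$-Lipschitz. We write $\ell_{i,t}=\ell(\theta_{i,t})$ and $\Theta_t=(\theta_{1,t},\dots,\theta_{D,t})$.

### B. Random-Walk Dynamics

The *prior* is the law of $\Theta_1$, and it may make the beams dependent. As in [1], the increments $\xi_{i,t}$ are i.i.d. and independent of $\Theta_1$. Each has a length uniform on $[0,\sigma]$ and an independent uniform direction parallel to $\mathcal S$. The state travels along its increment and is reflected specularly at the facets. For degenerate trajectories, which meet several facets at once, we use nearest-point projection instead.

We need only three properties of the step from $\theta$ to $\theta'$.

- **(R1)** If $\theta+\xi\in\mathcal S$, then $\theta'=\theta+\xi$.
- **(R2)** $|\theta'-\zeta|\le|\theta+\xi-\zeta|$ for all $\zeta\in\mathcal S$.
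- **(R3)** The walk is reversible with respect to the uniform law $\pi$ on $\mathcal S$.

Property (R2) holds because each bounce mirrors the provisional endpoint onto the side of a facet that contains $\mathcal S$. Property (R3) holds because billiard flow preserves volume and is time-reversible. The *uniform prior* is $\pi^{\otimes D}$.

Let $\sigma>0$. By (R1), a step from $\theta$ has density bounded below on the points of $\mathcal S$ within distance $\sigma$ of $\theta$. Since $\mathcal S$ is a convex body, some power of the transition kernel dominates a positive multiple of $\pi$. By Doeblin's theorem, the law of $\Theta_t$ converges to $\pi^{\otimes D}$ in total variation under every prior.

### C. Problem Formulation

Let $a_t^*$ minimize $\ell_{i,t}$, with ties resolved in favor of the smallest index. Put $\ell^*_t=\ell_{a_t^*,t}$ and $\Delta_t=\ell_{a_t,t}-\ell_t^*$. The Bayesian regret and the optimal regret per slot are
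$$\mathrm{BR}(T)=\sum_{t\le T}\mathbb E\Delta_t,\qquad \rho^*=\liminf_{T\to\infty}\ \inf_{\text{policies}}\frac{\mathrm{BR}(T)}T .$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$ and $\mathbf v$ and may change between lines.

Let $U=\prod_{m<d}u_m$ and $u_*=u_{d-1}$. In the coordinates $(\theta^{(m)})_{m<d}$, the law $\pi$ has density $d!$. The set $\{\theta\ge0:\ell(\theta)\le b\}$ has volume $b^d/(d!\,U)$. Hence, for $0\le a\le b$ and $0\le y\le1$,
$$\pi(a\le\ell\le b)\le\frac{b^d-a^d}{U},\qquad \pi(\ell\le y)\ge y^d.\tag{2}$$
The first bound is an equality when $b\le u_*$. The second gives, in stationarity,
$$\mathbb E\ell_t^*\le\int_0^\infty e^{-Dy^d}dy\le g,\qquad\text{where } g:=D^{-1/d}.\tag{3}$$

## IV. BEAM TRACKING ALGORITHM

Exact TS is the standard extension of TS to a changing state [6].

**Algorithm 1** Exact Thompson Sampling

1. Let the belief $b_1$ be the prior. For $t=1,2,\dots$, repeat Steps 2–4.
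2. Draw $\tilde\Theta_t\sim b_t$ and put $\tilde\ell_{i,t}=\ell(\tilde\theta_{i,t})$.
3. Play the smallest index $a_t$ that minimizes $\tilde\ell_{i,t}$, and observe $m$.
4. Multiply $b_t$ by the likelihood $\theta_{a_t}^{(m)}$, normalize, and apply one step of the walk to obtain $b_{t+1}$.

For a product prior, the belief splits into one filter per beam. Given $H_t$, the vectors $\Theta_t$ and $\tilde\Theta_t$ are independent and identically distributed.

The proof of Lemma 3 in [1] assumes that $a_t$ and $a_t^*$ have the same conditional law. This holds for Algorithm 1. ATS, however, samples from Dirichlet laws whose parameters are discounted counts. It multiplies all counts by $\gamma_1$ and adds $\gamma_2$ to the observed one. An idle beam is reset to the all-ones vector when none of its discounted counts exceeds 1.

*Proposition 1:* Let $D=2$ and $\sigma=0$, and let the prior be uniform. For fixed $\gamma_1\in(0,1)$, fixed $\gamma_2>0$ and bounded initial counts, ATS has $\mathrm{BR}(T)=\Omega(T)$.

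*Proof:* Let $A\ge1$ bound both the initial counts and $\gamma_2/(1-\gamma_1)$. Then no count ever exceeds $A$. Choose $k\ge1$ with $\gamma_1^kA\le1$, and put $\varepsilon=\gamma_2/(2MA)$. Condition on the states, and let $i$ be the worse beam and $j$ the better one.

After $k$ idle slots, beam $i$ is sampled from $\pi$. Its sampled loss is then at most $\varepsilon$ with probability at least $\varepsilon^d$. If beam $j$ returned index 0 in the last of these slots, its sampled loss has mean at least $2\varepsilon$. That loss therefore exceeds $\varepsilon$ with probability at least $\varepsilon$.

Thus any $k+1$ consecutive slots contain a play of $i$ with probability at least $\theta_j^{(0)}\varepsilon^M$. It follows that
$$\mathrm{BR}(T)\ge\lfloor T/(k+1)\rfloor\,\varepsilon^M\,\mathbb E\big[\theta_j^{(0)}(\ell_i-\ell_j)\big].\qquad\blacksquare$$

## V. REGRET ANALYSIS

This section analyzes Algorithm 1. Reflection destroys the martingale property of the states, so we first bound their displacement. We adapt the hyperbolic cosine argument of Pinelis [13].

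*Lemma 2:* Let $\sigma,r>0$ and $n\ge1$. For the walk started at any $\theta_0\in\mathcal S$,
$$\Pr\Big(\max_{k\le n}|\theta_k-\theta_0|\ge r\Big)\le2e^{-r^2/(2n\sigma^2)}.$$

*Proof:* Put $X_k=\theta_k-\theta_0$. By (R2), $|X_{k+1}|\le|X_k+\xi_k|$. The map $s\mapsto\cosh(\lambda\sqrt s)$ is convex. So, for fixed lengths, the average of $\cosh(\lambda|X+\xi|)$ and $\cosh(\lambda|X-\xi|)$ is largest when $\xi$ is parallel to $X$. In that case it equals $\cosh(\lambda|X|)\cosh(\lambda|\xi|)$.

Since $\xi_k$ is symmetric and $|\xi_k|\le\sigma$, the process $e^{-k\lambda^2\sigma^2/2}\cosh(\lambda|X_k|)$ is a supermartingale. The maximal inequality bounds the probability by $2e^{n\lambda^2\sigma^2/2-\lambda r}$. Take $\lambda=r/(n\sigma^2)$. ∎

Next, define the sampled gap and the optimism of the selected sample:
$$\tilde\Delta_t=\tilde\ell_{a_t^*,t}-\tilde\ell_{a_t,t}\ge0,\qquad Z_t=\ell_{a_t,t}-\tilde\ell_{a_t,t}.$$

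*Lemma 3:* For every prior,
$$\mathbb E\Delta_t\le2\,\mathbb E\big[Z_t\,\mathbf 1\{a_t\ne a_t^*,\ \Delta_t+\tilde\Delta_t\le2Z_t\}\big].$$

*Proof:* Put $S=\Delta_t+\tilde\Delta_t\ge0$ and $Z'=\tilde\ell_{a^*_t,t}-\ell_{a^*_t,t}$, so that $S=Z_t+Z'$. Exchanging $\Theta_t$ and $\tilde\Theta_t$ preserves their joint law. It also exchanges $\Delta_t$ with $\tilde\Delta_t$, and $Z_t$ with $Z'$. Therefore
$$2\,\mathbb E\Delta_t=\mathbb ES\le2\,\mathbb E[S\,\mathbf 1\{Z_t\ge Z'\}].$$
The condition $Z_t\ge Z'$ is equivalent to $S\le2Z_t$, and $S=0$ when $a_t=a_t^*$. ∎

An error of size $x$ is thus charged only if both the true state and the sample have a near tie of order $x$. We count such errors on blocks whose length depends on $x$. The blocks appear only in the analysis.

Fix $x\in(0,1]$ and $\lambda\ge2$. Cut $\{1,\dots,T\}$ into consecutive blocks of length $L=\lceil x^2/(128M\sigma^2\lambda)\rceil$, where the last may be shorter. If $\sigma=0$, use one block. There are at most $1+128M\sigma^2\lambda T/x^2$ blocks. By Lemma 2,
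$$\Pr\Big(\max_{k<L}|\ell_{i,s+k}-\ell_{i,s}|\ge x/8\ \Big|\ \Theta_1,\dots,\Theta_s\Big)\le2e^{-\lambda}<\tfrac12.\tag{4}$$

*Lemma 4:* Fix a beam $i$ and a number $y\ge x$. Let $G$ be a measurable set of joint states on which beam $i$ has loss at most $y$. For $t$ in a block $B$ with first slot $s$, define
$$F_t=\{a_t=i,\ Z_t>x,\ \Theta_t\in G,\ \tilde\Theta_t\in G\},\qquad O_t=\Big\{\max_{s\le k\le t}|\ell_{i,k}-\ell_{i,t}|>\frac x4\Big\}.$$
Then, for every prior,
$$\sum_{t\in B}\Pr(F_t)\le\frac{68\lambda y}{x^2}\Pr(\exists t\in B:\Theta_t\in G)+\sum_{t\in B}\big[4e^{-\lambda}\Pr(\Theta_t\in G)+2\Pr(\Theta_t\in G,O_t)\big].$$

*Proof:* Let $n=\lceil67\lambda y/x^2\rceil\le68\lambda y/x^2$. The first $n$ plays of $i$ in $B$ contribute at most the first term.

Let $E_t$ be the event that these $n$ plays all occur before slot $t$, and let $\hat\ell$ be their average observed loss. On $F_t\cap E_t$, either $\ell_{i,t}$ or $\tilde\ell_{i,t}$ differs from $\hat\ell$ by more than $x/2$. The history $H_t$ determines $E_t$, and on $E_t$ it determines $\hat\ell$. Since $\Theta_t$ and $\tilde\Theta_t$ have the same conditional law,
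$$\Pr(F_t\cap E_t)\le2\Pr\big(E_t,\ \Theta_t\in G,\ |\ell_{i,t}-\hat\ell|>x/2\big).\tag{5}$$

Condition on the whole trajectory of the states, and suppose that $\Theta_t\in G$ and that $O_t$ fails. Let $W$ be the sum of $Y_k-\ell_{i,k}$ over those of the first $n$ plays that precede $t$. This is a martingale sum with increments bounded by 1. A variable in $[0,1]$ has variance at most its mean, so the conditional variances add up to at most $V=2yn$.

The event on the right of (5) forces $|W|>nx/4$. Freedman's inequality [14] states that $\Pr(|W|\ge a)\le2\exp(-a^2/(2V+2a/3))$. With $a=nx/4$, this is at most $2e^{-nx^2/(67y)}\le2e^{-\lambda}$. Adding the contribution of $O_t$ proves the lemma. ∎

We use Lemma 4 in two cases. In both, $\Pr(\Theta_t\in G,O_t)\le2e^{-\lambda}\Pr(\Theta_t\in G)$.

- If $G$ is the whole space, this follows from (4).
- If the prior is uniform, it follows from (4) for the time-reversed walk, by (R3).

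Suppose that $G$ is visited with probability at most $q$ in each block. Summing over the blocks gives, in either case and with an absolute constant $C$,
$$\sum_{t\le T}\Pr(F_t)\le Cq\Big(\frac{\lambda y}{x^2}+\frac{T\lambda^2yM\sigma^2}{x^4}+Te^{-\lambda}\Big).\tag{6}$$
The left side is also at most $qT$.

We now choose $G$. Put $z=\max\{x,g\}$ and $y_j=32\cdot2^jz$. We consider $j=0$ and those $j\ge1$ for which $y_j<2$. Let $G_{i,j}$ be the set of joint states in which:

- beam $i$ has loss at most $y_j$;
- some other beam has loss within $4x$ of that of beam $i$;
- if $j\ge1$, every beam has loss at least $y_j/4$.

Define $w(x)=x/g$ for $x\le g$, and $w(x)=Dx^d$ for $x>g$.

*Lemma 5:* Under the uniform prior, the probability that $G_{i,j}$ is visited during a given block is at most $C4^{-j}w(x)/D$.

*Proof:* Write $y=y_j$. We bound the probability that each of three conditions holds at some slot of the block.

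First consider $\ell_{i,t}\le y$. Stop at the first such slot. By (4), the loss is then at most $2y$ at the end of the block with probability at least $1/2$. By stationarity and (2), the condition has probability at most $2\pi(\ell\le2y)\le Cy^d$.

Second, fix $k\ne i$ and require both $\ell_{i,t}\le y$ and $|\ell_{i,t}-\ell_{k,t}|\le4x$. The same stopping argument gives the bound
$$4\,\pi^{\otimes2}\big(\ell(\theta)\le2y,\ |\ell(\theta)-\ell(\theta')|\le5x\big)\le Cxy^{2d-1}.$$

Third, let $j\ge1$ and consider $\ell_{k,t}\ge y/4$. This never holds if the loss starts the block at most $y/8$ and moves by less than $x/8$. Its probability is therefore at most $1-\frac12(y/8)^d$.

The trajectories of the beams are independent. Imposing the third condition on $D-2$ further beams thus contributes a factor of at most $Ce^{-cDy^d}\le Ce^{-c2^j}$. For $j=0$ we may insert this factor by enlarging $C$.

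If $x\le g$, sum the second bound over $k$ to obtain
$$CDxy^{2d-1}e^{-c2^j}\le C\frac{x}{gD}\,2^{j(2d-1)}e^{-c2^j}.$$
If $x>g$, the first bound gives $Cx^d2^{jd}e^{-c2^j}$. Both expressions are at most $C4^{-j}w(x)/D$. ∎

*Theorem 6:* Let $R=\sigma D^{1/(2d)}+D\sigma^2\log^3(1/\sigma)$, with $R=0$ when $\sigma=0$. Algorithm 1 satisfies the following.

(a) For every prior, $M\ge2$, $\sigma\ge0$ and $T\ge1$, with an absolute constant $C$,
$$\mathrm{BR}(T)\le C\Big(\sqrt{DT\log D}+T\,(MD\sigma^2\log^2D)^{1/4}\Big).$$

(b) For the uniform prior, $M\ge3$, $0\le\sigma\le1/2$ and $T\ge2$,
$$\mathrm{BR}(T)\le C\big(D\log T+\log^2T+RT\big).$$

(c) For every prior, $M\ge3$ and $0<\sigma\le1/2$,
$$\limsup_{T\to\infty}\mathrm{BR}(T)/T\le CR.$$

*Proof:* (a) Put $x_0=\sqrt{D\log D/T}+(MD\sigma^2\log^2D)^{1/4}$. By Lemma 3,
$$\mathrm{BR}(T)\le2x_0T+\sum_{x}4x\sum_{i,t}\Pr(a_t=i,\ Z_t>x),$$
where $x$ ranges over the numbers $2^kx_0<1$ with $k\ge0$. Apply (6) with $G$ the whole space, $y=q=1$ and $\lambda=2+\log D+2k$. The sum over $x$ is at most
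$$C\sum_{k\ge0}\Big(\frac{D\lambda}{2^kx_0}+\frac{TDM\sigma^2\lambda^2}{8^kx_0^3}+\frac{x_0T}{2^k}\Big)\le Cx_0T.$$

(b) Let $x$ range over $\frac12,\frac14,\dots$. Suppose that the event in Lemma 3 occurs with $a_t=i$ and $Z_t\in(x,2x]$. Let $j$ be the least index with $\ell_{i,t}\le y_j$.

Both $\Theta_t$ and $\tilde\Theta_t$ then belong to $G_{i,j}$. Indeed, $\tilde\ell_{i,t}<\ell_{i,t}\le y_j$. Beam $a_t^*$ supplies both near ties, because $\Delta_t,\tilde\Delta_t\le4x$. If $j\ge1$, the smallest true loss is $\ell_{i,t}-\Delta_t$ and the smallest sampled loss is $\ell_{i,t}-Z_t$. Each is at least $y_j/2-4x\ge y_j/4$.

Write $\log_+=\max\{\log,0\}$ and define
$$p_1=\frac z{Tx^2},\qquad p_2=\frac{z\sigma^2}{x^4},\qquad\varphi_k(p)=\min\{p,1\}\big(1+\log_+(1/p)\big)^k,$$
with $\varphi_k(0)=0$. Take $\lambda=2+\log_+(1/(p_1+p_2))$. Use (6) if $p_1+p_2<1$, and the bound $qT$ otherwise. In both cases, with $G=G_{i,j}$,
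$$\sum_t\Pr(F_t)\le C\,2^jqT\,[\varphi_1(p_1)+\varphi_2(p_2)].$$
Insert $q$ from Lemma 5 and sum over $i$ and $j$. Lemma 3 yields
$$\mathrm{BR}(T)\le C\sum_x Txw(x)\,[\varphi_1(p_1)+\varphi_2(p_2)].\tag{7}$$

We split (7) into four sums. Wherever $h$ appears, it runs through a geometric sequence.

1. For the $\varphi_1$ terms with $x\le g$, put $h=Tx^2/g\le T$. The summand is $\min\{h,1\}(1+\log_+h)$, so the sum is at most $C\log^2T$.
2. For the $\varphi_1$ terms with $x>g$, the summand is at most $Dx^d(1+\log T)$. The sum is at most $CD\log T$.
3. For the $\varphi_2$ terms with $x\le g$, put $h=x^2/(\sigma\sqrt g)$. The summand is $T\sigma g^{-1/2}\min\{h,1/h\}(1+2\log_+h)^2$. The sum is at most $CT\sigma D^{1/(2d)}$.
4. For the $\varphi_2$ terms with $x>g$, put $h=x^3/\sigma^2\le\sigma^{-2}$. Since $d\ge2$, the summand is at most $TD\sigma^2\min\{h,1\}(1+\log_+h)^2$. The sum is at most $CTD\sigma^2\log^3(1/\sigma)$.

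The last two sums vanish when $\sigma=0$. This proves (b).

(c) Values $Z_t\le\varepsilon$ contribute at most $2\varepsilon$ per slot in Lemma 3. The other values involve finitely many triples $(x,i,j)$. For these, choose $\lambda$ as in (b) but with $p_1=0$, so that the block length does not depend on $T$.

The right side of Lemma 4 involves only the law of the states in the block. For late blocks, this law converges to the stationary one in total variation. The calculation in (b) therefore gives
$$\limsup_T\mathrm{BR}(T)/T\le2\varepsilon+C\sum_xxw(x)\varphi_2(p_2)\le2\varepsilon+CR.$$
Let $\varepsilon\to0$. ∎

The second term in (a) is the geometric mean of $\sqrt{DT\log D}$ and $\sigma T\sqrt{MT\log D}$. Together with $\mathrm{BR}(T)\le T$, part (a) thus implies (1) for exact TS whenever $T\ge D$. Its exponent $1/4$ is what a tuned restart would give. The main improvements are (b) and (c).

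The assumption $M\ge3$ enters only in the fourth sum. For $M=2$, the inequality $\varphi_2(p)\le Cp^{3/4}$ bounds that sum by $CT\sigma^{3/2}D^{5/4}$. Hence (b) and (c) also hold for $M=2$, with $R=\sigma\sqrt D$, provided that $\sigma\le D^{-3/2}$.

## VI. PERFORMANCE EVALUATION

We evaluate Algorithm 1 analytically, by comparing it with the best possible policy. Throughout this section, $M\ge3$, the prior is arbitrary, and $0<\sigma\le\sigma_0$ for a sufficiently small $\sigma_0=\sigma_0(M,\mathbf v)$.

### A. Cost of Separating the Best Beams

*Lemma 7:* If $\sigma^2\le g^3$, then $\rho^*\ge c\,\sigma D^{1/(2d)}$.

*Proof:* Let $\ell_{-i}=\min_{k\ne i}\ell_{k,t}$ and
$$R_i=(\ell_{i,t}-\ell_{-i})^+\mathbf 1\{a_t=i\}+(\ell_{-i}-\ell_{i,t})^+\mathbf 1\{a_t\ne i\}.$$
The first terms sum to $\Delta_t$. The second term is nonzero only for a strictly best beam, and is then at most $\Delta_t$. Hence $\sum_iR_i\le2\Delta_t$. We bound each $\mathbb ER_i$ from below.

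Put $n=\lfloor c_0\sqrt g/\sigma\rfloor$, $h=\sigma\sqrt n$ and $s=t-n$, where $c_0$ is chosen below. Since $\sqrt g/\sigma\ge\sigma^{-2/3}$, for small $\sigma_0$ we have $n\ge1$ and
$$\tfrac12c_0\sigma\sqrt g\le h^2\le c_0\sigma\sqrt g\le c_0g^2 .$$

Let $S_k=\xi_{i,s}+\dots+\xi_{i,s+k-1}$. The variable $S_n\cdot\mathbf v$ has variance at least $ch^2$ and fourth moment at most $Ch^4$. By the Paley–Zygmund and Kolmogorov inequalities, there are constants $0<\beta\le1\le\kappa$, independent of $n$, for which
$$\mathcal A=\Big\{\max_{k\le n}|S_k|\le\kappa h,\ |S_n\cdot\mathbf v|\ge2\beta h\Big\}$$
has probability at least $c$. Put $\alpha=u_*/(8d)$, and choose $c_0$ so that $\kappa\sqrt{c_0}\le\alpha/2$. Then $\kappa h\le\alpha g/2$.

Let $Q=\{\theta:\alpha g\le\theta^{(m)}\le2\alpha g\text{ for all }m<d\}$. We have $\pi(Q)\ge c/D$. On $Q$, we have $\alpha g\le\ell\le u_*g/4$ and $\theta^{(d)}\ge3/4$. In stationarity, (2) shows that the density of $\ell_{-i}$ at $y\in[\alpha g/2,u_*g/2]$ is
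$$(D-1)\,\frac{d\,y^{d-1}}U\Big(1-\frac{y^d}U\Big)^{D-2}\ge\frac cg .$$
Therefore the event
$$\mathcal E=\{\theta_{i,s}\in Q,\ |\ell_{-i}-\ell_{i,s}|\le\beta h\}$$
has probability at least $ch/(Dg)$. By convergence to stationarity, the same holds under any prior for all large $t$. The event $\mathcal E$ is independent of the $n$ increments that define $\mathcal A$.

Take a state trajectory in $\mathcal E\cap\mathcal A$, and pair it with the trajectory obtained by negating those $n$ increments. This pairing preserves probability and preserves $\mathcal E\cap\mathcal A$. All coordinates of $\theta_{i,s}\pm S_k$ are at least $\alpha g/2$, so beam $i$ is not reflected during these steps in either trajectory. At time $t$, beam $i$ is best by a margin of at least $\beta h$ in one trajectory. In the other, it is suboptimal by at least $\beta h$.

Let $P_+$ and $P_-$ be the laws of $(H_t,a_t)$ under these two trajectories, respectively. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
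$$\mathrm{KL}(P_+\|P_-)\le n\,\frac{(2\kappa h)^2}{\alpha g/2}\le C.$$
The Bretagnolle–Huber inequality [15, Thm. 14.2] states that $P_+(E^c)+P_-(E)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ for every event $E$. With $E=\{a_t=i\}$, it gives
$$\mathbb ER_i\ge ch\Pr(\mathcal E)\Pr(\mathcal A)\ge ch^2/(Dg).$$
Summing over $i$ yields $\mathbb E\Delta_t\ge c\sigma/\sqrt g$ for all large $t$, uniformly over policies. ∎

### B. Cost of Finding Good Beams

When $D$ is large, the BS must also pay to discover which beams have become good. We first need two facts about a single walk $(\theta_n)_{n\ge0}$.

Let $o$ be the centroid of $\mathcal S$. Fix $\delta>0$ such that the closed ball $B(o,3\delta)$, taken in the affine hull of $\mathcal S$, lies in the interior of $\mathcal S$. Put $K=B(o,\delta)$ and $N=\lfloor\sigma^{-2}\rfloor$, and assume $\sigma_0\le\delta/2$.

*Lemma 8:* (i) From any initial state, the expected hitting time of $K$ is at most $C\sigma^{-2}$.

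(ii) Let $\theta_0\in K$. Then $\Pr(\theta_n\in E)\le C\pi(E)$ whenever $n\ge N$ or $E\cap B(o,2\delta)=\emptyset$.

*Proof:* (i) The function $f(\theta)=|\theta-o|^{-d}$ has Laplacian $2d|\theta-o|^{-d-2}\ge c$ on $\mathcal S\setminus K$. By (R2) and Taylor's formula, a step from $\theta\notin K$ satisfies
$$\mathbb Ef(\theta')\ge\mathbb Ef(\theta+\xi)\ge f(\theta)+c\sigma^2-C\sigma^3.$$
For a walk started outside $K$, we have $f\le(\delta/2)^{-d}$ up to and including the hitting time. Optional stopping proves (i).

(ii) We first bound the density of a sum of increments. The characteristic function of $\xi/\sigma$ is $\psi(\omega)=\mathbb E[\sin(\omega\cdot e)/(\omega\cdot e)]$, where $e$ is uniform on the unit sphere of $\mathbb R^d$. It has three properties:

- $\psi(\omega)=1-|\omega|^2/(6d)+O(|\omega|^4)$ near zero;
- $|\psi(\omega)|<1$ for $\omega\ne0$;
- $|\psi(\omega)|\le\mathbb E|\omega\cdot e|^{-1/2}\le C|\omega|^{-1/2}$.

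Hence $|\psi(\omega)|\le(1+c|\omega|^2)^{-1/4}$. By Fourier inversion, a sum of $n>2d$ increments has density at most $C(\sigma^2n)^{-d/2}$.

For $1\le n\le N$, put $r_n=\delta(\sigma^2n)^{1/4}\le\delta$ and $V_n=\{\max_{k\le n}|\theta_k-\theta_0|>r_n\}$. Outside $V_n$, no reflection occurs up to time $n$. Let $e_n$ be the least constant such that $\Pr(\theta_n\in E,V_n)\le e_n\pi(E)$ for all $E$. For small $\sigma_0$ and $n\le4d+2$, we have $n\sigma\le r_n$, so $e_n=0$.

For larger $n$, put $n'=\lfloor n/2\rfloor$. Paths in $V_{n'}$ contribute at most $e_{n'}$ to $e_n$, because $\pi$ is invariant. The law of $\theta_{n'}$ restricted to the complement of $V_{n'}$ is at most $C(\sigma^2n)^{-d/2}\pi$. On $V_n\setminus V_{n'}$ we also have
$$\max_{n'\le k\le n}|\theta_k-\theta_n|\ge(r_n-r_{n'})/2\ge cr_n.$$
For a stationary walk, (R3) and Lemma 2 bound the probability of this event, given $\theta_n$, by $2\exp(-c(\sigma^2n)^{-1/2})$. Therefore
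$$e_n\le e_{n'}+C(\sigma^2n)^{-d/2}e^{-c(\sigma^2n)^{-1/2}}\le e_{n'}+C\sigma^2n.$$
Iterating gives $e_n\le C$ for all $n\le N$.

Outside $V_n$, the state $\theta_n$ lies in $B(o,2\delta)$. This proves (ii) for $n\le N$ when $E$ misses that ball. At $n=N$, the law restricted to the complement of $V_N$ also has density at most $C$. So the whole law of $\theta_N$ is at most $C\pi$, and invariance extends this to all $n\ge N$. ∎

*Lemma 9:* If $D>1/\sigma$, then $\rho^*(\rho^*+g)^d\ge c\sigma^2$. Consequently, $\rho^*\ge c\min\{D\sigma^2,\sigma^{2/M}\}$.

*Proof:* By (2) and Lemma 8(ii), there is a constant $x_1\in(0,1)$ such that every walk started in $K$ satisfies
$$\Pr(\ell(\theta_n)\le x)\le Cx^d\le\tfrac12\qquad\text{for all }n\ge0\text{ and }0<x\le x_1.\tag{8}$$

Fix a policy and a beam $i$. Let $\eta_1$ be the first slot in which $\theta_{i,t}\in K$. Let $\tau_j$ be the first play of $i$ at or after $\eta_j$, and let $\eta_{j+1}$ be the first visit to $K$ strictly after $\tau_j$. Call $[\tau_j,\eta_{j+1})$ a *session*. Every play of $i$ from $\eta_1$ onward lies in a session. Let $J$ count the sessions, over all beams, that start by slot $T$.

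Beam $i$ is not observed during $[\eta_j,\tau_j)$. Given the states up to $\eta_j$ and the history $H_{\eta_j}$, the delay $\tau_j-\eta_j$ is thus determined by the other beams' increments, their feedback, and the policy's randomness. In particular, it is independent of the subsequent increments of beam $i$. We may therefore condition on a delay $n$ and treat the beam as a fresh walk started in $K$.

*Cost of a session.* By (8), the first play of a session has loss above $x_1$ with conditional probability at least $1/2$. Hence
$$\mathbb EJ\le2\sum_{t\le T}\Pr(\ell_{a_t,t}>x_1)\le C\,\mathrm{BR}(T)+2\sum_{t\le T}\Pr(\ell_t^*>x_1/2).\tag{9}$$

*Yield of a session.* Let $x\le x_1$. The expected number of slots of a session in which its beam has loss at most $x$ is
$$\sum_{k\ge0}\Pr\big(\ell(\theta_{n+k})\le x,\ \theta_{n+1},\dots,\theta_{n+k}\notin K\big).$$
By (8), the terms with $k\le N$ sum to at most $Cx^d\sigma^{-2}$. For $k>N$, bound the law of $\theta_{n+N}$ by $C\pi$ and reverse time. The $k$th term is then at most
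$$C\int_{\{\ell\le x\}}\Pr_\theta(\text{hitting time of }K>k-N)\,\pi(d\theta).$$
By (2) and Lemma 8(i), these terms also sum to at most $Cx^d\sigma^{-2}$.

The plays that precede the times $\eta_1$ number at most $CD\sigma^{-2}$ in expectation. Thus
$$\sum_{t\le T}\Pr(\ell_{a_t,t}\le x)\le CD\sigma^{-2}+Cx^d\sigma^{-2}\,\mathbb EJ.\tag{10}$$

Set $x=2(\rho^*+g)$. If $x>x_1$, then $\rho^*\ge x_1/4$, because $g\le\sigma^{1/d}\le x_1/4$. The first claim is then immediate.

Otherwise, take horizons $T\to\infty$ and policies with $\mathrm{BR}(T)/T\to\rho^*$. By (3), the average of $\mathbb E\ell_{a_t,t}$ over the horizon has limit at most $x/2$. By Markov's inequality, the left side of (10) is at least $(\frac12-o(1))T$. By (2), the stationary probability of $\{\ell^*_t>x_1/2\}$ is at most $e^{-cD}$. Combining (9) and (10) gives
$$\tfrac12\le C\sigma^{-2}x^d(\rho^*+e^{-cD}).$$
Since $D>1/\sigma$, the exponential term contributes at most $1/4$ for small $\sigma_0$. This proves the first claim. The second follows by considering the cases $\rho^*\le g$ and $\rho^*>g$. ∎

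### C. Optimal Regret per Slot

*Theorem 10:* Let $M\ge3$, $D\ge2$ and $0<\sigma\le\sigma_0(M,\mathbf v)$, and let the prior be arbitrary. Put
$$\Phi=\min\{\sigma D^{1/(2d)}+D\sigma^2,\ \sigma^{2/M}\},\qquad D_0=\lfloor\sigma^{-2d/M}\rfloor.$$
Run Algorithm 1 on any fixed set of $\min\{D,D_0\}$ beams, and measure its regret against all $D$ beams. Then
$$c\,\Phi\le\rho^*\le\limsup_{T\to\infty}\frac{\mathrm{BR}(T)}T\le C\,\Phi\log^3(1/\sigma).$$
If $D\le1/\sigma$, the algorithm uses all the beams, and both middle quantities are $\Theta(\sigma D^{1/(2d)})$.

*Proof:* Suppose first that $D\le D_0$. Then
$$g\ge\sigma^{2/M}\ge\sigma^{2/3},\qquad D\sigma^2\le\sigma^{2/M},\qquad\sigma D^{1/(2d)}\le\sigma^{1-1/M}\le\sigma^{2/M}.\tag{11}$$
So $\Phi$ is within a factor 2 of $\sigma D^{1/(2d)}+D\sigma^2$, and Theorem 6(c) gives the upper bound. Lemma 7 gives $\rho^*\ge c\sigma D^{1/(2d)}$. This suffices if $D\le1/\sigma$, because then $D\sigma^2\le\sigma$. If $D>1/\sigma$, Lemma 9 also gives $\rho^*\ge cD\sigma^2$.

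Suppose next that $D>D_0$. Then $D>1/\sigma$ and $D\sigma^2>\sigma^{2/M}=\Phi$, so Lemma 9 gives the lower bound. By (3), discarding all but $D_0$ beams costs at most $D_0^{-1/d}\le2\sigma^{2/M}$ per slot in the long run. By Theorem 6(c) and (11), the regret per slot among the retained beams is at most $C\sigma^{2/M}\log^3(1/\sigma)$.

Finally, let $D\le1/\sigma$. Then $D\le D_0$ and
$$D\sigma^2\log^3(1/\sigma)\le CD\sigma^{2-1/(2d)}\le C\sigma D^{1/(2d)}.$$
Hence $R\le C\sigma D^{1/(2d)}$, which matches Lemma 7. ∎

Up to the logarithmic factor, Theorem 10 identifies three regimes.

| Number of beams | Regret per slot | Limiting factor |
|---|---|---|
| $D\le\sigma^{-2d/(2d-1)}$ | $\sigma D^{1/(2d)}$ | separating the best beams |
| $\sigma^{-2d/(2d-1)}<D\le\sigma^{-2d/M}$ | $D\sigma^2$ | rechecking poor beams |
| $D>\sigma^{-2d/M}$ | $\sigma^{2/M}$ | balancing search cost against beam quality |

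The middle regime occurs only when $M\ge4$.

## VII. CONCLUSIONS

For the random-walk model of [1] with at least three rate levels and small volatility, we determined the optimal long-run regret for every number of beams, up to constants and a factor $\log^3(1/\sigma)$. With at most $1/\sigma$ beams, exact Thompson sampling is optimal up to a constant that depends only on the rate table.

**Future Directions:** We have not determined the logarithmic factors for very large $D$, or the best dependence of the constants on the rate table. Algorithm 1 also requires the prior and $\sigma$, and its filter costs more than the ATS update. We do not know whether a closed-form Dirichlet update can attain the same rates.
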